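# Optimal Cross Terms and Tuning for a Class of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much decay can be certified by a Lyapunov function made of the Hamiltonian and one cross term, when that term is chosen optimally. We consider port-Hamiltonian mechanical systems near a nondegenerate minimum of the potential energy. The damping may be singular, and the gyroscopic matrix vanishes at the equilibrium. The answer is governed by the distance to instability $\psi$ of the linearization in the energy norm, which we characterize exactly by two $n\times n$ matrix inequalities for the cross term. The best dissipation coefficient lies between $\psi/2$ and $\psi$, and both constants are optimal. The best certified rate lies between $(\sqrt2-1)\psi$ and $(\sqrt2+1)\psi$, and the upper constant is optimal. The bounds on the dissipation coefficient extend to linear damped wave equations. We apply the results to the tuning of PID passivity-based control, and we show that the lower bounds can fail under a constant gyroscopic force.

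## I. Introduction

The Hamiltonian $H$ of a damped mechanical system is not a strict Lyapunov function, since its derivative vanishes whenever the momenta do. The usual remedy is to add a term that couples positions and momenta. In the port-Hamiltonian (pH) framework, Chan-Zheng, Borja, Monshizadeh, and Scherpen [1] propose
$$S=H+\epsilon\,p^\top\Phi(q)\nabla U(q),$$
where $U$ is the potential energy. They use the rate certified by $S$ to tune PID passivity-based control (PID-PBC). Their proof takes a particular $\Phi$, a small $\epsilon$, and a positive definite damping matrix. The extension [2] retains these three choices.

It is observed in [1, Remark 1] that other matrices $\Phi$ are admissible. This suggests a question about the whole family: *what can the best $\Phi$ certify?* The answer decides whether tuning through $S$ reflects the system or only the method of proof. It is not evident, because $S$ leaves the kinetic and potential energies untouched. Of the $n(2n+1)$ coefficients of a quadratic form, only $n^2$ are free.

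Cross terms also underlie the perturbed energy method [3], compensating matrices [4], [5], and hypocoercivity [6]. In finite dimension, the mere existence of a useful cross term under singular damping is in essence contained in [4]. Sharp rates are known under additional structure, for instance when the damping is a function of the stiffness operator [7], and, in order of magnitude, for Langevin dynamics [8]. To our knowledge, the best cross term has not been compared with an intrinsic quantity for general damping.

More is known when the form of the Lyapunov function is unrestricted. Quadratic forms reach every rate below the one given by the poles; see, e.g., [9]. The distance to instability $\psi$ of a stable matrix $F$ is characterized by a Riccati equation [10]. For dissipative $F$, Wei [11] proves $\|e^{tF}\|\le e^{\pi/2-\psi t}$. We do not improve this trajectory estimate. We show that one cross term always recovers $\psi$ up to a universal factor, and that no cross term does essentially better.

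Our construction uses reciprocity. Following an idea of Willems for passive reciprocal systems [12], [13], we select a solution of a Riccati inequality that is compatible with the reversal of momenta. We then observe that its Cayley transform is a pure cross term.

The *main contributions* are the following. They assume a nondegenerate minimum of $U$ at which the gyroscopic matrix vanishes.

(i) An exact characterization of $\psi$ by two inequalities for the cross term (Theorem 1).

(ii) Two-sided bounds, independent of the dimension and of the damping, on what the best cross term certifies near the equilibrium. Three of the four constants are shown to be optimal (Theorem 2). The bounds on the dissipation coefficient also hold for linear systems in Hilbert space (Theorem 3).

(iii) Local tuning conditions for PID-PBC that do not require full damping, a sharp bound on the sensitivity of $\psi$ to the damping, and the worst-case order $1/n$ of the certified rate relative to the poles (Propositions 1–3).

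Section II contains the main theorems. Section III applies them to PID-PBC, and Section IV derives tuning rules. Section V gives the extremal examples and a gyroscopic counterexample. Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_{\min}$ for the least singular value, and $\bar v$, $v^*$ for the conjugate and the conjugate transpose. Inequalities between symmetric matrices refer to quadratic forms. We put $\Sigma:=\operatorname{diag}(I_n,-I_n)$ and $\gamma:=\sqrt2+1$, so that $\gamma^{-1}=\sqrt2-1$. All functions are smooth.

**Caveat.** Statements about nonlinear systems are local, except for Proposition 2.

## II. Optimal cross terms for a class of pH systems

As in [1], consider
$$
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&A(q)\\-A^\top(q)&J(q,p)-D(q,p)\end{bmatrix}\nabla H,
\qquad H=\tfrac12p^\top p+U(q), \tag{1}
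$$
where $q,p\in\mathbb R^n$, $A$ is invertible, and $J=-J^\top$. We only require $D=D^\top\ge0$.

- **Assumption 1.** $U(0)=0$, $\nabla U(0)=0$, and $Q:=\nabla^2U(0)>0$.
- **Assumption 2.** $J(0,0)=0$.

Absorbing $\epsilon$ into $\Phi$, we study the functions
$$S_\Phi:=H+p^\top\Phi(q)\nabla U(q). \tag{2}$$
We measure the family (2) in two ways.

- The *best dissipation coefficient* $\mu_\star$ is the supremum of the $\mu\ge0$ such that, for some $\Phi$, we have $\dot S_\Phi\le-2\mu H$ near the origin.
- The *best certified rate* $\alpha_\star$ is the supremum of the $\alpha\ge0$ such that, for some $\Phi$ and $c>0$, we have $S_\Phi\ge cH$ and $\dot S_\Phi\le-2\alpha S_\Phi$ near the origin.

Introduce the energy coordinates $z:=\operatorname{col}(Q^{1/2}q,p)$. Put $A_0:=A(0)$, $D_0:=D(0,0)$, $W:=Q^{1/2}A_0$, and $Y:=\Phi(0)Q^{1/2}$. The linearization of (1) is $\dot z=Fz$, and the quadratic part of $S_\Phi$ is $\frac12z^\top(I+X)z$, where
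$$
F:=\begin{bmatrix}0&W\\-W^\top&-D_0\end{bmatrix},\qquad
X:=\begin{bmatrix}0&Y^\top\\Y&0\end{bmatrix}. \tag{3}
$$
We call a symmetric matrix $X$ *odd* if $\Sigma X\Sigma=-X$, that is, if it has the form in (3). The matrix $F$ is dissipative and reciprocal:
$$F+F^\top\le0,\qquad \Sigma F\Sigma=F^\top. \tag{4}$$
Its *distance to instability* is
$$\psi:=\min_{\omega\in\mathbb R}\sigma_{\min}(F-i\omega I).$$
By dissipativity, $F$ is Hurwitz if and only if $\psi>0$.

Let $\mathcal L(Z):=F^\top Z+ZF$. Then $H=\frac12\|z\|^2+o(\|z\|^2)$ and $\dot S_\Phi=\frac12z^\top\mathcal L(I+X)z+o(\|z\|^2)$. Hence
$$
\begin{aligned}
\mu_\star&=\sup\{\mu:\ \mathcal L(I+X)\le-2\mu I\ \text{ for some odd }X\},\\
\alpha_\star&=\sup\{\alpha:\ \mathcal L(I+X)\le-2\alpha(I+X)\ \text{ for some odd }X,\ \|X\|<1\}.
\end{aligned}\tag{5}
$$
Here we used that, for odd $X$, the condition $I+X>0$ is equivalent to $\|X\|<1$.

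**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\nu>0$. Then $\nu\le\psi$ if and only if there is $Y\in\mathbb R^{n\times n}$ such that*
$$
\begin{aligned}
WY+Y^\top W^\top&\ \ge\ Y^\top D_0Y+\nu(I+Y^\top Y),\\
D_0&\ \ge\ YW+W^\top Y^\top+\nu(I+YY^\top).
\end{aligned}\tag{6}
$$
*Every solution of (6) satisfies $\|Y\|<1$.*

*Proof.* **Step 1: two identities.** Write $F=N-R$ with $N=-N^\top$ and $R=R^\top\ge0$. For symmetric $X$, define
$$E(X):=XN-NX-R+XRX+\nu(I+X^2).$$
For $F$ and $X$ as in (3), we have
$$
\begin{aligned}
XN-NX&=\operatorname{diag}(-WY-Y^\top W^\top,\ YW+W^\top Y^\top),\\
XRX-R&=\operatorname{diag}(Y^\top D_0Y,\ -D_0),\\
X^2&=\operatorname{diag}(Y^\top Y,\ YY^\top).
\end{aligned}
$$
Thus (6) says precisely that $E(X)\le0$.

Since $\mathcal L(I+X)=XN-NX-2R-RX-XR$, we obtain
$$E(X)=\mathcal L(I+X)+(I+X)R(I+X)+\nu(I+X^2). \tag{7}$$
Suppose next that $\|X\|<1$, and put $P:=(I+X)(I-X)^{-1}$. Expanding the products gives
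$$(I-X)F^\top(I+X)+(I+X)F(I-X)=2(XN-NX-R+XRX).$$
Therefore
$$2E(X)=(I-X)\big[\mathcal L(P)+\nu(I+P^2)\big](I-X). \tag{8}$$

**Step 2: (6) implies $\nu\le\psi$.** By (7), $\mathcal L(I+X)\le-\nu I$, so $F$ has no imaginary eigenvalue. Being dissipative, it is Hurwitz. Lyapunov's theorem gives $I+X>0$, whence $\|Y\|=\|X\|<1$. By (8),
$$\mathcal L(P)+\nu(I+P^2)\le0. \tag{9}$$
For a unit vector $v\in\mathbb C^{2n}$ and $\omega\in\mathbb R$, it follows that
$$2\nu\|Pv\|\le\nu(1+\|Pv\|^2)\le-2\operatorname{Re}\,v^*P(F-i\omega I)v\le2\|Pv\|\,\|(F-i\omega I)v\|.$$
Since $Pv\ne0$, we conclude that $\nu\le\psi$.

**Step 3: (9) has a solution $P\ge0$ when $\nu<\psi$.** This is the bounded real lemma. We recall the argument because it is needed later in Hilbert space.

The solution of $\dot z=Fz+\nu u$, $z(0)=z_0$, can be written as $z=\mathcal Oz_0+\mathcal Tu$ in $L^2(0,\infty)$. Plancherel's theorem gives $\|\mathcal T\|\le\nu/\psi<1$. Hence
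$$V(z_0):=\sup_{u\in L^2}\ \nu\int_0^\infty(\|z\|^2-\|u\|^2)\,dt=z_0^\top Pz_0,$$
where $P:=\nu\,\mathcal O^*(I-\mathcal T\mathcal T^*)^{-1}\mathcal O\ge0$. Concatenation of inputs yields
$$V(z_0)\ge\nu\int_0^t(\|z\|^2-\|u\|^2)\,ds+V(z(t)).$$
Taking the constant input $u=Pz_0$ and differentiating at $t=0$ gives (9).

**Step 4: symmetrization.** Let $\mathcal P$ be the set of symmetric $P\ge0$ that satisfy (9). It is closed. It is also convex, because $P\mapsto\|Pv\|^2$ is convex. From (9) we get $\nu\|v\|\le2\|F\|\,\|Pv\|$, so every $P\in\mathcal P$ is boundedly invertible.

Multiply (9) by $\Sigma P^{-1}$ on the left and by $P^{-1}\Sigma$ on the right. By (4), the result is (9) for $\Sigma P^{-1}\Sigma$. Consequently, for $P_0\in\mathcal P$, the iteration
$$P_{k+1}:=\tfrac12\big(P_k+\Sigma P_k^{-1}\Sigma\big) \tag{10}$$
stays in $\mathcal P$.

In terms of $\Sigma P_k$, this is Newton's iteration $x\mapsto\frac12(x+x^{-1})$ for the sign function [14, Ch. 5]. The matrix $\Sigma P_0$ is similar to the invertible symmetric matrix $P_0^{1/2}\Sigma P_0^{1/2}$. The scalar iteration converges to $\operatorname{sign}x$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$. Thus $P_k$ converges in norm to some $P\in\mathcal P$ with $(\Sigma P)^2=I$, that is, $\Sigma P\Sigma=P^{-1}$.

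Put $X:=(P-I)(P+I)^{-1}$. Then $\|X\|<1$ and
$$\Sigma X\Sigma=(P^{-1}-I)(P^{-1}+I)^{-1}=-X.$$
So $X$ is odd, and (8) gives $E(X)\le0$. This proves that (6) is solvable for $\nu<\psi$. The case $\nu=\psi$ follows from the compactness of $\{\|Y\|\le1\}$. ∎

The polynomial identity $1+x^2-2\gamma^{-1}(1+x)=(x-\gamma^{-1})^2$, together with (7), shows that every solution of (6) satisfies
$$\mathcal L(I+X)\le-\nu(I+X^2)\le-2\gamma^{-1}\nu\,(I+X). \tag{11}$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $Y$ solve (6) for some $\nu>0$, and take the constant matrix $\Phi=YQ^{-1/2}$. Then $S_\Phi$ is a strict local Lyapunov function for (1), and it certifies every rate below $(\sqrt2-1)\nu$.*

This $\Phi$ belongs to the class admitted in [1] near the equilibrium, since the first inequality in (6) gives $A_0\Phi+\Phi^\top A_0^\top>0$. The next theorem shows that no member of the family (2) is substantially better.

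**Theorem 2.** *Under Assumptions 1 and 2:*

*(i) $\ \tfrac12\psi\le\mu_\star\le\psi$.*

*(ii) $\ (\sqrt2-1)\psi\le\alpha_\star\le(\sqrt2+1)\psi$.*

*(iii) Both constants in (i) and the upper constant in (ii) are optimal, already among systems with $n\le2$.*

*Proof.* The lower bounds are trivial if $\psi=0$. Otherwise they follow from (5) and (11) with $\nu=\psi$.

For the upper bounds, fix $\omega$ with $\sigma_{\min}(F-i\omega I)=\psi$. We use a Takagi vector, a device that also appears in [11, Lemma 4.1]. Consider the real-linear map
$$Tv:=\Sigma\,\overline{(F-i\omega I)v}.$$
It is symmetric for the inner product $\operatorname{Re}w^*v$, because $\Sigma F$ is symmetric. Its spectrum is symmetric about zero, because $T(iv)=-iTv$. Since $\min_{\|v\|=1}\|Tv\|=\psi$, there is a unit vector $v$ with
$$(F-i\omega I)v=-\psi\,\Sigma\bar v .$$
For a real symmetric $Z$, put $Z_e:=\frac12(Z+\Sigma Z\Sigma)$. The symmetric part of $Z\Sigma$ is $Z_e\Sigma$, and $v^*Z\Sigma\bar v=\bar v^\top Z\Sigma\bar v$ depends only on that part. Hence
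$$-v^*\mathcal L(Z)v=2\psi\operatorname{Re}\,v^*Z_e\Sigma\bar v. \tag{12}$$
For $Z=I+X$ with $X$ odd, we have $Z_e=I$, so the right-hand side is at most $2\psi$. This proves $\mu_\star\le\psi$.

Now let $X$ be odd with $\|X\|<1$, and suppose that
$$\mathcal L(I+X)\le-2\alpha(I+X),\qquad\alpha>0. \tag{13}$$
Conjugate (13) by $\Sigma$ and add $\sqrt2(F+F^\top)\le0$. This gives
$$F(\gamma I-X)+(\gamma I-X)F^\top\le-2\alpha(I-X).$$
Multiply on both sides by $(\gamma I-X)^{-1}$. Since $(\gamma+1)^2=2\gamma^2$, we obtain
$$\mathcal L\big((\gamma I-X)^{-1}\big)\le-2\alpha(I-X)(\gamma I-X)^{-2}\le-\alpha\gamma^{-2}(I-X).$$
Together with (13), this shows that $Z:=\frac12(I+X)+(\gamma I-X)^{-1}$ satisfies
$$\mathcal L(Z)\le-\alpha\,\ell(X),\qquad \ell(x):=1+x+\gamma^{-2}(1-x).$$
Moreover, $Z_e=e(X)$ with $e(x):=\frac12+\gamma/(\gamma^2-x^2)$. On $[-1,1]$ we have $\ell>0$. We also have $0<e\le1$, because $\gamma^2-1=2\gamma$. Finally,
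$$\ell(x)\ell(-x)=(1+\gamma^{-2})^2-x^2(1-\gamma^{-2})^2\ge4\gamma^{-2}.$$
Thus $e(x)^2/\ell(x)\le\frac14\gamma^2\ell(-x)$. By (12) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\alpha\,v^*\ell(X)v&\le2\psi\,\|\ell(X)^{1/2}v\|\,\|e(X)\ell(X)^{-1/2}\Sigma\bar v\|\\
&\le\gamma\psi\,\|\ell(X)^{1/2}v\|\,\|\ell(-X)^{1/2}\Sigma\bar v\|
=\gamma\psi\,v^*\ell(X)v .
\end{aligned}
$$
The last equality uses $\Sigma\ell(-X)\Sigma=\ell(X)$ and the fact that $X$ is real. Hence $\alpha\le\gamma\psi$.

Part (iii) is proved in Sections V-A and V-B. ∎

**Remark 1.** The term $(I+X)R(I+X)$ in (7) is what one discards when the mixed damping term in $\dot S_\Phi$ is bounded by Young's inequality. Theorem 1 says that this routine estimate still determines $\psi$ exactly, provided the cross term is optimized.

**Remark 2.** We have not determined the optimal lower constant in (ii). By Section V-B, it lies between $\sqrt2-1$ and $1/2$.

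### A. Systems with infinitely many degrees of freedom

Since the constants do not depend on $n$, the construction passes to Hilbert space. Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ be a nonzero real Hilbert space, and let $\Sigma=\operatorname{diag}(I,-I)$. Let $F$ generate a contraction semigroup and satisfy $F^*=\Sigma F\Sigma$. Define $\psi$ as the infimum of $\|(F-i\omega)v\|$ over real $\omega$ and unit vectors $v$ in the complexified domain. An operator is *odd* if it is bounded, self-adjoint, and anticommutes with $\Sigma$.

**Theorem 3.** *If $\psi>0$, there is an odd $X$ with $\|X\|\le1$ such that*
$$2\langle(I+X)z,Fz\rangle\le-\psi\big(\|z\|^2+\|Xz\|^2\big),\qquad z\in\operatorname{dom}F.$$
*Conversely, if an odd $X$ satisfies $\langle(I+X)z,Fz\rangle\le-\mu\|z\|^2$ on $\operatorname{dom}F$, then $\mu\le\psi$.*

*Proof.* Suppose first that $F$ is bounded and $\psi>0$. Both $F-i\omega$ and its adjoint are bounded below. So the spectrum of $F$ lies in the open left half-plane, and $F$ is exponentially stable. Identities (7), (8) and Steps 3 and 4 apply without change. For each $0<\nu<\psi$, they give an odd $X$ with $\|X\|<1$ and $\mathcal L(I+X)\le-\nu(I+X^2)$.

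In general, consider the Yosida approximations $F_h:=F(I-hF)^{-1}$, $h>0$. They are bounded and satisfy (4). We estimate their distance to instability.

By dissipativity, $\|(F-s)v\|\ge\psi\|v\|$ whenever $\operatorname{Re}s\ge0$. Given $\omega$, take $s:=i\omega/(1+ih\omega)$, so that $\operatorname{Re}s\ge0$ and $|1-hs|\le1$. For $w=(I-hF)v$, we have
$$(F_h-i\omega)w=(1+ih\omega)(F-s)v,\qquad w=(1-hs)v-h(F-s)v.$$
Hence $\|w\|\le(\psi^{-1}+h)\|(F_h-i\omega)w\|$. The bounded case therefore applies to $F_h$ with $\nu_h:=\psi/(1+2h\psi)$. It gives an odd contraction $X_h$ such that
$$2\langle(I+X_h)z,F_hz\rangle\le-\nu_h\big(\|z\|^2+\|X_hz\|^2\big).$$
Let $X$ be a cluster point of $X_h$ in the weak operator topology as $h\to0$. It is an odd contraction. For $z\in\operatorname{dom}F$, we have $F_hz\to Fz$ in norm. The first assertion follows from the weak lower semicontinuity of the norm.

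For the converse, fix $\omega$. The real-linear operator $T$ from the proof of Theorem 2 is self-adjoint, and its spectrum is symmetric about zero. With $\sigma:=\inf_{\|v\|=1}\|(F-i\omega)v\|$, there are therefore unit vectors $v_k$ such that
$$(F-i\omega)v_k+\sigma\Sigma\bar v_k\to0.$$
Since $\Sigma X$ is real and skew-adjoint, $\langle Xv_k,\Sigma\bar v_k\rangle=0$. Testing the hypothesis on $v_k$ gives $\mu\le\sigma+o(1)$. Taking the infimum over $\omega$ completes the proof. ∎

Theorem 3 covers the damped wave equation $\ddot w+B\dot w+Kw=0$, where $K$ is self-adjoint and coercive and $B=B^*\ge0$ is bounded. In this case $z=\operatorname{col}(K^{1/2}w,\dot w)$. Whenever the equation is exponentially stable, there is a contraction $Y$ such that the energy $H$ satisfies, along classical solutions,
$$\tfrac{d}{dt}\big(H+\langle\dot w,YK^{1/2}w\rangle\big)\le-\psi H .$$
No bounded $Y$ can replace $\psi$ by more than $2\psi$. Replacing $Y$ by $Y/2$ gives a functional equivalent to the energy, with $\psi/2$ in place of $\psi$.

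## III. Application to PID-PBC

Consider a mechanical plant with position $\mathsf q$, inertia $M>0$, potential energy $\mathbb U$, natural damping $\mathbb D\ge0$, and constant input matrix $G$. Its passive output is $y=G^\top\dot{\mathsf q}$. The controller studied in [1] is
$$u=-K_Py-K_I(G^\top\mathsf q+\kappa)-K_D\dot y,$$
where $K_P,K_D\ge0$, $K_I>0$, and $\kappa$ makes $(q_\star,0)$ an equilibrium. Define
$$
\begin{aligned}
M_c&:=M(q_\star)+GK_DG^\top,\\
D_c&:=\mathbb D(q_\star,0)+GK_PG^\top,\\
K_c&:=\nabla^2\mathbb U(q_\star)+GK_IG^\top .
\end{aligned}
$$
By [1, Proposition 1] and the change of coordinates in [1, Section III-A], the closed loop has the form (1). There $q=\mathsf q-q_\star$, and $H$ is the shaped energy, normalized to vanish at the equilibrium. The matrix $J$ is linear in $p$, so Assumption 2 always holds. The remaining data are
$$Q=K_c,\qquad A_0A_0^\top=M_c^{-1},\qquad D_0=A_0^\top D_cA_0. \tag{14}$$

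**Proposition 1.** *Suppose that $K_c>0$.*

*(i) For $\nu>0$, the closed loop satisfies $\psi\ge\nu$ if and only if there is $\Lambda\in\mathbb R^{n\times n}$ such that*
$$
\begin{aligned}
K_c\Lambda+\Lambda^\top K_c&\ \ge\ \Lambda^\top D_c\Lambda+\nu\big(K_c+\Lambda^\top M_c\Lambda\big),\\
D_c&\ \ge\ M_c\Lambda+\Lambda^\top M_c+\nu\big(M_c+M_c\Lambda K_c^{-1}\Lambda^\top M_c\big).
\end{aligned}\tag{15}
$$
*In that case, (2) with $\Phi=A_0^{-1}\Lambda K_c^{-1}$ certifies local exponential stability with every rate below $(\sqrt2-1)\nu$.*

*(ii) The inequalities (15) are solvable for some $\nu>0$ if and only if no eigenvector of $M_c^{-1}K_c$ lies in $\ker D_c$.*

*Proof.* Substitute $Y=A_0^{-1}\Lambda K_c^{-1/2}$ in (6). Multiply the first inequality by $K_c^{1/2}$ on both sides. Multiply the second by $A_0^{-\top}$ on the left and by $A_0^{-1}$ on the right. By (14), this gives (15). Part (i) follows from Theorem 1 and Corollary 1.

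For (ii), note that $i\omega$ is an eigenvalue of $F$ exactly when $(K_c-\omega^2M_c+i\omega D_c)v=0$ for some $v\ne0$. Necessarily $\omega\ne0$. Multiplying by $v^*$ and taking imaginary parts shows that the equation is equivalent to $D_cv=0$ and $K_cv=\omega^2M_cv$. ∎

### A. Discussion

(i) **Singular damping.** The choice $\Phi=\epsilon A^\top$ of [1], [2] gives, at $q=0$,
$$\dot S_\Phi=-p^\top(D_0-\epsilon A_0^\top QA_0)p+o(\|p\|^2).$$
It therefore fails for every $\epsilon>0$ when $D_0$ is singular. Locally, the need for natural damping in all unactuated coordinates comes from this choice alone. The condition in Proposition 1(ii) is the classical criterion for the linearization to be asymptotically stable, so it cannot be weakened.

(ii) **Computation.** For fixed gains and fixed $\nu$, Schur complements turn (15) into linear matrix inequalities in $\Lambda$. For fixed $\Lambda$ and $\nu$, they turn (15) into linear matrix inequalities in $K_P$, $K_I$, and $K_D$ jointly.

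## IV. A tuning guideline

By Theorem 2, tuning through the best function (2) amounts, up to universal factors, to tuning $\psi$. We now describe how $\psi$ responds to the damping and how it compares with the poles.

For fixed $W$, write $\psi(D_0)$ to display the dependence on the damping. Veselić [15] shows that exponential stability survives a rescaling of the damping. Theorem 1 gives a sharp quantitative version for (1), together with one Lyapunov function for a whole sector of nonlinear dampings.

**Proposition 2.** *Let $A$ be constant, $U=\frac12q^\top Qq$, and $J=0$. Let $D_0\ge0$ be a reference damping with $\psi(D_0)>0$, and let $Y$ solve (6) with $\nu=\psi(D_0)$. Suppose that, for some $0<\theta\le1$,*
$$\theta D_0\le D(t,q,p)\le\theta^{-1}D_0\qquad\text{for all }t,q,p.$$
*Then $S:=H+\theta\,p^\top YQ^{1/2}q$ is positive definite, and everywhere*
$$\dot S\le-2(\sqrt2-1)\,\theta\,\psi(D_0)\,S .$$
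*If $D$ is constant, then*
$$\theta\,\psi(D_0)\le\psi(D)\le\theta^{-1}\psi(D_0), \tag{16}$$
*and neither factor can be improved.*

*Proof.* Multiply (6) by $\theta$. We have $\theta Y^\top D_0Y\ge(\theta Y)^\top D(\theta Y)$, as well as $D\ge\theta D_0$ and $\theta^2\le1$. Hence the pair $(\theta Y,\theta\nu)$ satisfies (6) with $D(t,q,p)$ in place of $D_0$. The inequality (11) then holds pointwise and gives the estimate for $\dot S$. Positivity follows from $\|\theta Y\|<1$.

For constant $D$, Theorem 1 gives the first inequality in (16). Exchanging $D$ and $D_0$ gives the second. Optimality is shown in Section V-A. ∎

Next, let $a:=\min\{-\operatorname{Re}\lambda:\lambda\in\operatorname{spec}F\}$ be the decay rate given by the poles. We use two results of Davies and Simon [16, Theorems 2 and 6.3].

- If $B$ is a $k\times k$ matrix and $\zeta$ lies neither in its spectrum nor in the interior of its numerical range, then $\operatorname{dist}(\zeta,\operatorname{spec}B)\,\|(B-\zeta I)^{-1}\|\le\cot\frac{\pi}{4k}$.
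- The upper triangular $k\times k$ matrix $\mathsf M_k$ with ones on the diagonal and twos above it has norm $\cot\frac\pi{4k}$.

**Proposition 3.** *Under Assumptions 1 and 2,*
$$(\sqrt2-1)\tan\!\big(\tfrac{\pi}{8n}\big)\,a\le\alpha_\star\le a .$$
*For every $n$, there is a linear system (1) with $J=0$, rank-one damping, and all poles at $-1$, for which*
$$\alpha_\star\le(\sqrt2+1)\tan\tfrac{\pi}{8n}.$$

*Proof.* Testing (13) on an eigenvector gives $\alpha_\star\le a$. The numerical range of $F$ lies in the closed left half-plane. If $a>0$, the first quoted result therefore gives $\psi\ge a\tan\frac\pi{8n}$, and Theorem 2 gives the lower bound.

For the example, let $B:=-\mathsf M_{2n}^{-1}$. All its eigenvalues equal $-1$. Since $\mathsf M_{2n}+\mathsf M_{2n}^\top=2\cdot\mathbf 1\mathbf 1^\top$, the symmetric part of $B$ is $-bb^\top$ with $b:=\mathsf M_{2n}^{-1}\mathbf 1$.

By Householder reduction, there is an orthonormal basis whose first vector is parallel to $b$ and in which the skew part of $B$ is tridiagonal. Listing the even-numbered vectors first brings $B$ to the form of $F$ in (3). Here $D_0$ has rank one, and $W$ is invertible because $B$ is. Take $A=W$ and $Q=I$. Then
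$$\psi\le\sigma_{\min}(B)=\|\mathsf M_{2n}\|^{-1}=\tan\tfrac\pi{8n},$$
and Theorem 2(ii) concludes the proof. ∎

For PID-PBC with $K_c>0$, these results give the following rules.

- **Objective.** Gains that maximize $\psi$ over a given set achieve at least half of the best $\mu_\star$ available in that set.
- **Proportional gain.** Multiplying $K_P$ by $k>0$ changes $\psi$ by a factor of at most $\max\{k,k^{-1}\}$, by (16). Raising $K_P$ without bound is harmful. Indeed, the upper left block of $F^{-1}$ is $-K_c^{-1/2}D_cK_c^{-1/2}$, so $\psi\le1/\lambda_{\max}(K_c^{-1}D_c)$ whenever $D_c\neq0$.
- **Poles.** The certified rate can be smaller than the rate of the poles by a factor of order $n$, and no more. In the example of Proposition 3, this loss occurs with all poles at one point.

## V. Examples

All systems in this section are linear, with $A=I$. By (5), it suffices to consider constant $\Phi$.

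### A. One mass

Let $n=1$, $Q=1$, $J=0$, and $D=d\in(0,2)$. The function $S=H+\frac d2qp$ satisfies $\dot S=-dS$ and $S\ge(1-\frac d2)H$. Hence
$$\alpha_\star\ge\tfrac d2,\qquad \mu_\star\ge\tfrac d2\big(1-\tfrac d2\big).$$
On the other hand,
$$\psi\le a=\tfrac d2,\qquad \psi\le\sigma_{\min}(F)=\sqrt{1+d^2/4}-\tfrac d2 .$$

As $d\to0$, Theorem 2(i) gives $\mu_\star/\psi\to1$ and $\psi\sim d/2$. The latter shows that (16) is sharp. As $d\to2$, Theorem 2(ii) gives $\alpha_\star/\psi\to\sqrt2+1$. Thus both upper constants in Theorem 2 are optimal.

### B. Two weakly coupled masses

Let $J=0$ and, for small $\eta>0$,
$$Q=\begin{bmatrix}1&\eta\\ \eta&2\end{bmatrix},\qquad D=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$
The poles solve $(s^2+1)(s^2+s+2)=\eta^2$. Two of them are close to $\pm i$ and have real part $-\eta^2/4+O(\eta^4)$.

At $\eta=0$, the matrix $F$ has simple eigenvalues, and it is the orthogonal sum of a skew block and a Hurwitz block. So the spectral projections of the two poles near $\pm i$ have norm $1+o(1)$, while the rest of the resolvent is bounded on the imaginary axis. The partial fraction expansion of the resolvent gives
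$$\psi=\tfrac14\eta^2\,(1+o(1)).$$

We now look for a state at which $\dot q=\lambda q$ and $\dot p=-\lambda p$. At such a state, the derivative of every cross term $p^\top\Phi Qq$ vanishes. The conditions are $p=\lambda q$ and $(Q+\lambda D-\lambda^2I)q=0$. They have a nonzero solution when
$$(1-\lambda^2)(2+\lambda-\lambda^2)=\eta^2 .$$
This equation has a root $\lambda=1+O(\eta^2)$, with $q=\operatorname{col}(1,-\eta/2+O(\eta^3))$. At this state, for every $\Phi$,
$$\dot S_\Phi=-p^\top Dp=-\tfrac14\eta^2(1+o(1)),\qquad H=1+o(1). \tag{17}$$
Hence $\mu_\star\le\frac18\eta^2(1+o(1))$. Together with Theorem 2(i), this gives $\mu_\star/\psi\to\frac12$, which completes the proof of Theorem 2(iii).

The same example bounds $\alpha_\star$. Let $X_\eta$ be odd, with $\|X_\eta\|<1$ and $\mathcal L(I+X_\eta)\le0$. Let $X_0$ be any limit point as $\eta\to0$. Then $z^\top(I+X_0)z$ is nonincreasing along the solutions for $\eta=0$, so it is constant on their periodic orbits.

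The limit $z_0$ of our test state lies on the same periodic orbit as $\Sigma z_0$. Hence $z_0^\top X_0z_0=0$. It follows that $S_\Phi=1+o(1)$ at the test state, and (17) gives $\limsup_{\eta\to0}\alpha_\star/\psi\le\frac12$.

### C. A gyroscopic force

We finally show that Assumption 2 cannot be removed. For $\delta\ge0$, let
$$Q=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad D=\begin{bmatrix}\delta&0\\0&1\end{bmatrix}.$$
The definitions of $F$ and $\psi$, and the formulas (5), carry over with $J-D$ as the lower right block of $F$.

For $\delta=0$, an imaginary pole would require $(Q-\omega^2I-i\omega J+i\omega D)v=0$ with $v\ne0$ and $\omega\ne0$. As in Proposition 1, this forces $Dv=0$, so $v$ is a multiple of $e_1:=\operatorname{col}(1,0)$. The second row then reads $1-i\omega=0$, which is impossible. Thus the system is exponentially stable, and $\psi$ stays bounded away from zero as $\delta\to0$.

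At the state $q=p=e_1$, however, we have $\dot q=q$, $\dot p=-(1+\delta)p$, and $\dot H=-\delta H$. Therefore $\dot S_\Phi=-\delta S_\Phi$ there, for every $\Phi$, and
$$\alpha_\star\le\delta/2 .$$
For $\delta=0$, we get $\mu_\star=\alpha_\star=0$: no function (2) certifies the exponential stability of this system. For $\delta>0$ the damping is positive definite, as in [1], and still $\alpha_\star/\psi\to0$ as $\delta\to0$.

## VI. Concluding Remarks

Near a nondegenerate minimum of the potential energy, and without a gyroscopic matrix at the equilibrium, the Hamiltonian plus one optimally chosen cross term measures the distance to instability up to universal constants. Tuning PID-PBC through this family is therefore tuning an intrinsic quantity, even when the damping is singular. The lower bounds rest on reciprocity and can fail without it. The optimal lower constant for the certified rate, which lies in $[\sqrt2-1,\,1/2]$, remains open.
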